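# The Small-Noise Approximation Threshold of TOA Trilateration in Arbitrary Dimension, Under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalue method for trilateration minimizes a weighted cost in the squared distances, obtained by linearizing the maximum likelihood (ML) residuals. This paper determines how much of the resulting worst-case loss can be recovered. Suppose that the relative noise is at most a small, known $\delta$. For time-of-arrival data and any fixed $\gamma>0$, we find a position whose ML cost is within a factor $1+(1+\gamma)\delta$ of that of the true position, up to an exponentially small rounding error. The running time is polynomial in the input length and $1/\delta$. Under the Exponential Time Hypothesis, and with the dimension part of the input, we prove that $1+(1-\gamma)\delta$ cannot be reached in such time. For signal-strength data, we rule out $1+(2-\gamma)\delta$. Both lower bounds hold on instances where the eigenvalue method matches them to first order. We also show, unconditionally and already in the plane, that the best diagonal weights lose a worst-case factor of exactly $3+2\sqrt2$ on time-of-arrival data with unrestricted noise.

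## I. Introduction

Satellite navigation, sensor networks, and indoor positioning all require a receiver to be located from its distances to known senders. The distances typically come from Time Of Arrival (TOA) or Received Signal Strength (RSS) measurements, and the task is known as *trilateration*.

Let $\mathbf s_1,\dots,\mathbf s_m\in\mathbb R^n$ be the senders and $d_j>0$ the measured distances. For TOA with independent Gaussian errors of variance $\sigma_j^2$, the Maximum Likelihood (ML) estimate minimizes

$$\sum_{j=1}^m\sigma_j^{-2}(\|\mathbf x-\mathbf s_j\|-d_j)^2. \tag{1}$$

This nonconvex cost has been approached by fixed-point iterations [2] and semidefinite relaxations [3], [4], and its critical points are studied in [5]. If the distances are squared, a global minimizer can be computed efficiently [3]. Squaring costs accuracy [6], which motivates weighting [7], [8] and iterative reweighting [2], [9]. Asymptotically efficient estimators are known under regularity assumptions on the geometry [8], [10].

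Larsson, Larsson, Åström, and Oskarsson [1] derive weights for several noise models from a first-order Taylor expansion. They minimize the weighted cost through one eigenvalue problem of size $2n+1$, in any dimension and including degenerate geometries. It is natural to hope that better weights, a second-order expansion, or a larger eigenvalue problem would remove the first-order error.

In this paper, we show that this is impossible in the worst case, and we find the exact constant. Let $\delta$ bound the relative residuals at the true position, and let $\hat\delta$ bound those at the output of [1]. To first order, the output exceeds the ML cost of the true position by at most a factor $1+\kappa(\delta+\hat\delta)$, where $\kappa=1$ for TOA and $\kappa=2$ for RSS. We make three contributions.

First, in Section II, we show that no diagonal weights improve this factor when $\hat\delta=\delta$, even for three senders in the plane. Second, in Section III, we show that no deterministic polynomial-time method in arbitrary dimension can reduce the term $\kappa\delta$, assuming the Exponential Time Hypothesis (ETH). This is our main result. Third, in Section IV, we give a polynomial-time method for TOA that removes the term $\hat\delta$, so the lower bound is sharp.

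The closest earlier lower bounds concern tensor norms [11] and hypercontractive norms [12], and we use the machinery of [11], [13]. A related result for the $\ell_2/\ell_1$ ratio of a subspace appears in [14]. Those results separate large norms from small ones. A sharp constant here requires more, since the vector with a large third moment must also have essentially equal nonzero entries. Proposition III.4 provides a vector of zeros and ones.

## II. The Loss of the Weighted Cost

We use the relative residuals

$$t_j(\mathbf x)=\frac{\|\mathbf x-\mathbf s_j\|^2-d_j^2}{2d_j^2}\ \ge-\frac12,$$

which agree to first order with $(\|\mathbf x-\mathbf s_j\|-d_j)/d_j$. For independent noise, the ML cost and the linearized cost of [1] are, up to constant factors,

$$h_0(\mathbf x)=\sum_j\omega_j\,\phi(t_j(\mathbf x)),\qquad h(\mathbf x)=\sum_j\omega_j\,t_j(\mathbf x)^2 .$$

For TOA, $\phi(t)=(\sqrt{1+2t}-1)^2$ and $\omega_j=d_j^2/\sigma_j^2$, which gives (1). For RSS, $\phi(t)=\frac14\ln^2(1+2t)$, and $\omega_j>0$ is determined by the path loss exponent and the noise variance. In both cases,

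$$\phi(t)=t^2-\kappa t^3+O(t^4)\quad\text{for }|t|\le1/4. \tag{2}$$

For TOA, we also have the global bounds

$$t^2-t^3\le\phi(t)\le t^2-t^3+10t^4 . \tag{3}$$

Indeed, $\phi''''(t)=30(1+2t)^{-7/2}$ is positive and decreasing. By the integral form of the Taylor remainder, so is $(\phi(t)-t^2+t^3)/t^4$, which equals $10$ at $t=-1/2$.

### A. The First-Order Guarantee

Call $\mathbf z$ *admissible* if $\|\mathbf t(\mathbf z)\|_\infty\le\delta$. The true position is admissible when $\delta$ bounds the noise.

**Proposition II.1.** *Let $\hat{\mathbf x}$ minimize $h$, and suppose that $\|\mathbf t(\hat{\mathbf x})\|_\infty\le\hat\delta$, where $\delta,\hat\delta\le1/4$. For every admissible $\mathbf z$,*

$$h_0(\hat{\mathbf x})\le\big(1+\kappa(\delta+\hat\delta)+O(\delta^2+\hat\delta^2)\big)h_0(\mathbf z).$$

*Proof.* By (2), $h_0(\hat{\mathbf x})\le(1+\kappa\hat\delta+O(\hat\delta^2))h(\hat{\mathbf x})$ and $h(\mathbf z)\le(1+\kappa\delta+O(\delta^2))h_0(\mathbf z)$. Combine these with $h(\hat{\mathbf x})\le h(\mathbf z)$. ∎

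### B. The Best Diagonal Weights

A *weighted solution* is a global minimizer of $\sum_jw_jt_j^2$ for some positive weights. The weights may depend arbitrarily on the data. This covers every iterate of a diagonal reweighting scheme that solves its subproblems globally.

**Proposition II.2.** *For TOA or RSS, let $0<\delta<1/2$ and $c<\phi(-\delta)/\phi(\delta)$. There is an instance with three senders in the plane, and an admissible $\mathbf z$, such that every weighted solution satisfies $h_0(\mathbf x)>c\,h_0(\mathbf z)$.*

*Proof.* Put $\mathbf s_{1,2}=(\pm1,0)$, $d_1^2=d_2^2=2$, and $\omega_1=\omega_2=L\ge1$. The first two residuals vanish simultaneously only at $\mathbf z=(0,1)$ and $\mathbf z'=(0,-1)$. Put $\mathbf s_3=(0,-a)$, $d_3^2=(1+a)^2/(1+2\delta)$, and $\omega_3=1$.

Then $t_3(\mathbf z)=\delta$, while $t_3(\mathbf z')$ decreases from $\delta$ to $-1/2$ as $a$ goes from $0$ to $1$. Choose $a$ so that $t_3(\mathbf z')=-\delta'$, where $0<\delta'<\delta$ and $\phi(-\delta')>c\phi(\delta)$.

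Reflection in the first axis preserves $t_1$ and $t_2$. It strictly decreases $|t_3|$ on a neighborhood $O$ of $\mathbf z$, so $O$ contains no weighted solution. As $L\to\infty$, any points outside $O$ with $h_0\le c\phi(\delta)$ must converge to $\mathbf z'$, where the third term alone exceeds $c\phi(\delta)$. For large $L$, there are therefore no such points. ∎

In this example $h(\hat{\mathbf x})\le\delta^2$, so we may take $\hat\delta=\delta$. Since $\phi(-\delta)/\phi(\delta)=1+2\kappa\delta+O(\delta^2)$, the factor in Proposition II.1 is attained whatever the weights. As $\delta\to1/2$, the ratio tends to infinity for RSS and to $3+2\sqrt2$ for TOA. The latter value is exact.

**Proposition II.3.** *Every TOA instance has positive weights for which all minimizers of the weighted cost satisfy $h_0(\mathbf x)\le(3+2\sqrt2)\min h_0$.*

*Proof.* Let $\psi(y)=\phi(\sqrt y)$ and $g=\sum_j\omega_j\psi(t_j^2)$. The identity $\phi(t)=4t^2/(1+\sqrt{1+2t})^2$ gives $g\le h_0\le(1+\sqrt2)^2g$. Moreover, $\psi'(y)=2/(\varrho^2+\varrho)$ with $\varrho=(1+2\sqrt y)^{1/2}$, so $\psi$ is increasing and concave.

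Let $\mathbf x^\circ$ minimize $g$, and set $w_j=\omega_j\psi'(t_j(\mathbf x^\circ)^2)$. By concavity, any minimizer $\mathbf x$ of the weighted cost satisfies

$$g(\mathbf x)\le g(\mathbf x^\circ)+\sum_jw_j\big(t_j(\mathbf x)^2-t_j(\mathbf x^\circ)^2\big)\le g(\mathbf x^\circ)\le\min h_0.\qquad∎$$

Note that small $\delta$ does not force small $\hat\delta$. In the example, choose $a$ with $t_3(\mathbf z')=0$, and add a sender at $\mathbf z'$ with $d_4=2$ and $\omega_4=3\delta^2$. Then $\hat{\mathbf x}\to\mathbf z'$ as $L\to\infty$. Its TOA cost tends to $3\delta^2$, although $h_0(\mathbf z)\le\delta^2$.

## III. A Lower Bound for All Efficient Methods

An input now consists of rational $\mathbf s_j$, $d_j^2$, $\omega_j$, and $\delta$. Its *size* $B$ is its bit length plus $\lceil1/\delta\rceil$. An algorithm has *excess* $c$ if, for every input with $\delta$ below some positive constant, it returns $\mathbf x$ such that

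$$h_0(\mathbf x)\le(1+c\delta)\,h_0(\mathbf z)+2^{-B}\quad\text{for every admissible }\mathbf z. \tag{4}$$

The last term allows for rounding. Approximating $\min h_0$ within a factor $1+c\delta$ is at least as hard as (4).

We use ETH through its consequence that 3-SAT with $\nu$ clauses has no deterministic algorithm running in time $2^{o(\nu)}$ [15].

**Theorem III.1.** *Assume ETH, and fix $\gamma,\epsilon\in(0,1)$. For TOA or RSS in arbitrary dimension, no deterministic algorithm running in time $\exp(O(\log^{2-\epsilon}B))$ has excess $\kappa-\gamma$. This remains true on instances where every minimizer $\hat{\mathbf x}$ of $h$ satisfies $\|\mathbf t(\hat{\mathbf x})\|_\infty\le\gamma\delta$.*

On these instances, Proposition II.1 gives the eigenvalue method excess $\kappa(1+2\gamma)$. Its first-order coefficient is thus optimal.

The proof builds on the degenerate cases of [1], in which $h$ is minimized on a whole sphere. On such a sphere, the cubic term in (2) decides between the candidates. We first construct a subspace on which the cubic term encodes satisfiability, and then we place the senders.

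### A. Encoding a Formula by Tensors

Building on Dinur's PCP theorem, [13, Lemma 12] gives a polynomial-time reduction from 3-SAT with $\nu$ clauses to a system of equations

$$\pm u_{i_1}\pm u_{i_2}\pm u_{i_3}\pm u_{i_4}=0,\qquad \mathbf u\in\{\pm1\}^q,\quad q=O(\nu\operatorname{polylog}\nu).$$

Every variable occurs in a bounded number of equations. A satisfiable formula gives a solvable system. For an unsatisfiable formula, every sign vector violates a constant fraction of the equations.

We delete unused variables and, if necessary, take disjoint copies so that $q\ge\nu$. Let $U\subseteq\mathbb R^q$ be the kernel of the coefficient matrix. This matrix has bounded norm and at least $q/4$ rows. Hence $U$ contains a sign vector in the satisfiable case, and otherwise

$$\operatorname{dist}(\mathbf u/\sqrt q,\,U)\ge\eta\quad\text{for all }\mathbf u\in\{\pm1\}^q, \tag{5}$$

where $\eta\in(0,1]$ is an absolute constant.

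Let $W_a$ consist of the symmetric tensors $X\in U^{\otimes a}$ whose slice $X_{i,i,\cdot,\dots,\cdot}$ does not depend on $i$. Here $W_0=\mathbb R$ and $W_1=U$. Fixing one index of a tensor in $W_a$ gives a tensor in $W_{a-1}$. If $\mathbf u\in U$ is a sign vector, then $\mathbf u^{\otimes a}\in W_a$.

We give tensors the Frobenius norm, regard them also as multilinear forms, and set $p=\lceil8\sqrt q/\eta^2\rceil$. The next proof uses optimality conditions at the maximizer of a tensor, a device also used in [16].

**Proposition III.2.** *Assume (5). If $X$ is a unit tensor in the complexification of $W_p$, then $|X(\mathbf v_1,\dots,\mathbf v_p)|\le1/2$ for all unit vectors $\mathbf v_l\in\mathbb C^q$.*

*Proof.* By Banach's theorem [17], a symmetric multilinear form on a Hilbert space has the same norm as its restriction to the diagonal. The maximum is therefore attained with all $\mathbf v_l$ equal to one vector $\mathbf v$. This vector lies in the complexification of $U$, since $X$ depends only on the projection onto that space.

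Change the phase of $\mathbf v$ so that $c=q^{-1}\sum_iv_i^2\ge0$. Let $Q=\operatorname{diag}(v_i^2-c)$ and $e=\sum_i|v_i^2-c|$. Since $\sum_i|v_i|^2=1$, we have $|1-qc|\le e$. Taking $u_i/\sqrt q$ to be the nearer of $\pm1/\sqrt q$ to $v_i$ gives

$$\|\mathbf v-\mathbf u/\sqrt q\|^2\le\sum_i|v_i^2-1/q|\le2e.$$

As $\operatorname{Re}\mathbf v\in U$, (5) implies $e\ge\eta^2/2$. Thus $\|Q\|\ge\eta^2/(2\sqrt q)$.

Decompose $Q$ orthogonally as

$$Q=\alpha\,\mathbf v\otimes\mathbf v+\mathbf v\otimes\mathbf w+\mathbf w\otimes\mathbf v+R,$$

where $\mathbf w\perp\mathbf v$ and $R\in\mathbf v^\perp\otimes\mathbf v^\perp$. Because $Q$ has trace zero, $\alpha=\sum_iQ_{ii}\bar v_i^2=\|Q\|^2$, and $X$ vanishes on $Q\otimes\mathbf v^{\otimes(p-2)}$. First-order optimality gives $X(\mathbf w,\mathbf v,\dots,\mathbf v)=0$.

The $\binom p2$ placements of $R$ among $p-2$ copies of $\mathbf v$ are mutually orthogonal, and $X$ takes the same value on each. Bessel's inequality now yields

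$$\|Q\|^2\,|X(\mathbf v,\dots,\mathbf v)|=|X(R\otimes\mathbf v^{\otimes(p-2)})|\le\|Q\|\binom p2^{-1/2}\le\frac{2\|Q\|}p .$$

The maximum is therefore at most $4\sqrt q/(\eta^2p)\le1/2$. ∎

We next apply the product test and amplification argument of Harrow and Montanaro. Let $\mathcal H=(\mathbb C^q)^{\otimes p}$. Let $\Pi$ project $\mathcal H\otimes\mathcal H$ onto the tensors invariant under each of the $p$ swaps of corresponding factors. By [11, Theorem 1], if a unit $X\in\mathcal H$ has squared overlap at most $1-e$ with every unit product tensor, then

$$\langle X\otimes X,\Pi(X\otimes X)\rangle\le1-\tfrac{11}{512}e. \tag{6}$$

Write $\theta=1-33/2048$ for this bound at $e=3/4$.

**Proposition III.3.** *Assume (5), and let $\ell\ge1$ be an integer. If $a,b\ge\ell p$, then every $X\in W_{a+b}$, viewed as a $q^a\times q^b$ matrix, satisfies $\|X\|_{\rm op}\le\theta^{\ell/2}\|X\|$.*

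*Proof.* The projector $\Pi$ is a positive multiple of the average of $\Phi\Phi^*\otimes\Phi\Phi^*$, where $\Phi$ is a product of $p$ independent uniform complex unit vectors. Let $E$ project onto the complexification of $W_p$, and put $M=(E\otimes E)\Pi(E\otimes E)$. Then $M$ is an average of operators $A\otimes A$ with $A\succeq0$.

Proposition III.2, inequality (6), and Cauchy–Schwarz give $\langle Y\otimes Z,M(Y\otimes Z)\rangle\le\theta$ for unit $Y,Z$. By linearity, the following holds for $\ell=1$:

$$\operatorname{tr}\big(M^{\otimes\ell}(C\otimes D)\big)\le\theta^\ell\operatorname{tr}C\operatorname{tr}D\quad\text{for all }C,D\succeq0. \tag{7}$$

Here $C$ acts on the first factors of the $\ell$ copies of $\mathcal H\otimes\mathcal H$, and $D$ on the second factors.

For larger $\ell$, expand one copy of $M$ as an average of $A\otimes A$. Contracting $A$ with $C$ and with $D$ leaves positive semidefinite operators $C_A$ and $D_A$. By induction, the left side of (7) is at most $\theta^{\ell-1}$ times the average of $\operatorname{tr}C_A\operatorname{tr}D_A$. The case $\ell=1$, applied to partial traces of $C$ and $D$, bounds this average by $\theta\operatorname{tr}C\operatorname{tr}D$.

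Now pair $\ell$ disjoint blocks of $p$ row indices of $X$ with $\ell$ such blocks of column indices. The tensor $X$ is symmetric and its slices lie in $W_p$, so it is fixed by $M^{\otimes\ell}\otimes I$. Hence $XX^*\preceq\|X\|^2M^{\otimes\ell}\otimes I$, where $X$ is regarded as a vector. Tracing out the remaining indices and applying (7) gives $|\langle X,Y\otimes Z\rangle|^2\le\theta^\ell\|X\|^2$ for all unit $Y,Z$. ∎

### B. A Subspace With a Zero-One Witness

**Proposition III.4.** *From a 3-SAT formula with $\nu$ clauses, one can construct integers $k\le N=\exp(\sqrt\nu\operatorname{polylog}\nu)$ and a rational subspace $V\subseteq\mathbb R^N$ containing $\mathbf 1$, in time $N^{O(1)}$. The number $\lambda=\sqrt{k/N}$ is rational and tends to zero as $\nu\to\infty$. Moreover:*

1. *If the formula is satisfiable, $V$ contains a zero-one vector with exactly $k$ ones.*
2. *Otherwise, $|\sum_jf_j^3|\le o(1)\,k^{-1/2}\|\mathbf f\|^3$, uniformly over $\mathbf f\in V$.*

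*Proof.* Set $\ell=\lceil\log q\rceil$, $r=16\ell p$, $N=(2q)^r$, and $k=q^r$, so that $\lambda=2^{-r/2}$. Index the coordinates by $(\mathbf i,\mathbf a)\in[q]^r\times\{\pm1\}^r$. Let $V$ consist of the functions

$$f(\mathbf i,\mathbf a)=\sum_{S\subseteq[r]}F_S(\mathbf i_S)\prod_{l\in S}a_l,\qquad F_S\in W_{|S|}.$$

A basis is found by linear algebra in time $N^{O(1)}$. If $\mathbf u\in U$ is a sign vector, the choice $F_S=2^{-r}\mathbf u^{\otimes|S|}$ gives

$$f(\mathbf i,\mathbf a)=\prod_{l=1}^r\frac{1+a_lu_{i_l}}2 .$$

For each $\mathbf i$, this is one for exactly one $\mathbf a$ and zero otherwise, which proves the first claim.

For the second claim, let $\mathbb E$ denote the average over coordinates, and set $n_S=(\mathbb EF_S^2)^{1/2}$. Normalize so that $\mathbb Ef^2=\sum_Sn_S^2=1$. Averaging over $\mathbf a$ gives

$$\mathbb Ef^3=\sum_{S,T}\mathbb E[F_SF_TF_{S\triangle T}].$$

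Each term is the normalized trace of a product of three matrices, with index groups $S\setminus T$, $S\cap T$, and $T\setminus S$. Since $|\operatorname{tr}(FGH)|\le\|F\|_{\rm op}\|G\|\|H\|$, its absolute value is at most $n_Sn_Tn_{S\triangle T}$. For any family $\mathcal F$ of pairs, Cauchy–Schwarz gives

$$\sum_{(S,T)\in\mathcal F}n_Sn_Tn_{S\triangle T}\le\Big(\sum_{(S,T)\in\mathcal F}n_S^2\Big)^{1/2}, \tag{8}$$

because $\sum_{S,T}n_T^2n_{S\triangle T}^2=1$. We divide the pairs into three families.

- Suppose that $|S\setminus T|$ and $|S\cap T|$ are both at least $r/16$. Proposition III.3 gains a factor $\theta^{\ell/2}$ in each term. By (8), these pairs contribute at most $2^{r/2}\theta^{\ell/2}$.
- Consider the remaining pairs with $|S|\ge r/4$. For each such $S$, Hoeffding's inequality shows that at most a fraction $2e^{-r/32}$ of the sets $T$ occur. By (8), they contribute at most $2^{r/2}\sqrt2\,e^{-r/64}$.
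- At most $2^re^{-r/8}$ sets have $|S|<r/4$. Since $\sum_Tn_Tn_{S\triangle T}\le1$, the pairs with such $S$ contribute at most $\sum_{|S|<r/4}n_S\le2^{r/2}e^{-r/16}$.

Thus $|\mathbb Ef^3|\le o(1)2^{r/2}(\mathbb Ef^2)^{3/2}$. Since $2^r/N=1/k$, this is the second claim. ∎

### C. Placing the Senders

*Proof of Theorem III.1.* Take $V$ from Proposition III.4, and let $\mathbf P$ be its orthogonal projector. Set

$$\beta=N^{-2},\qquad\rho^2=k\beta^2,\qquad\delta=\frac\beta{1+\rho^2}.$$

A sender at $-\mathbf a\in\mathbb R^N$ with $d^2=\|\mathbf a\|^2+\rho^2+2b$ has residual

$$t(\mathbf x)=\frac{\mathbf a^T\mathbf x-b+(\|\mathbf x\|^2-\rho^2)/2}{d^2}.$$

We use the following $2N+2$ senders, where $j=1,\dots,N$.

| Role | $\mathbf a$ | $b$ | $\omega$ |
|---|---|---|---|
| Main | $\mathbf e_j$ | $0$ | $1$ |
| Constraint | $\mathbf 0$ and $(\mathbf I-\mathbf P)\mathbf e_j$ | $0$ | $\beta^{-24}$ |
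| Tie-breaker | $\mathbf 1$ | $N\lambda\beta$ | $\beta^2$ |

The input has size $B=N^{O(1)}$.

Consider the sphere $K=\{\mathbf x\in V:\|\mathbf x\|=\rho\}$, which contains $\mathbf x_c=\lambda\beta\mathbf 1$. On $K$, the constraint residuals vanish. The main residuals form the vector $\mathbf x/(1+\rho^2)$, whose squared norm is $k\delta^2$. The tie-breaker has $N\le d_*^2\le2N$, and its residual satisfies

$$\|\mathbf x-\mathbf x_c\|^2=-2\lambda\beta d_*^2\,t_*(\mathbf x)\qquad(\mathbf x\in K). \tag{9}$$

*Points of small cost.* Suppose that $h_0(\mathbf x)\le1$ or $h(\mathbf x)\le1$. Then every constraint residual is $O(\beta^{12})$. The sender at the origin gives $\|\mathbf x\|^2=\rho^2(1+O(\beta^{12}))$. The other constraint senders have $d^2\le2$ and give $\|(\mathbf I-\mathbf P)\mathbf x\|=O(\sqrt N\beta^{12})$.

Hence $\mathbf x$ is within $O(\beta^{11})$ of some $\mathbf x'\in K$, and its vector of main residuals is within $O(\beta^{11})$ of $\mathbf f=\mathbf x'/(1+\rho^2)$. The main senders therefore contribute

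$$k\delta^2+O(\beta^{11})\ \text{ to }h,\qquad k\delta^2-\kappa\sum_jf_j^3+O(k^2\delta^4)\ \text{ to }h_0. \tag{10}$$

*The minimizers of $h$.* Every minimizer satisfies $h(\hat{\mathbf x})\le h(\mathbf x_c)=k\delta^2$. By (10), $\beta^2t_*(\hat{\mathbf x})^2=O(\beta^{11})$, so the nearby point $\mathbf x'\in K$ has $t_*(\mathbf x')=O(\beta^4)$. Equation (9) then gives $\|\hat{\mathbf x}-\mathbf x_c\|=O(\beta^2)$. Consequently,

$$\|\mathbf t(\hat{\mathbf x})\|_\infty\le\lambda\delta+O(\beta^2)=o(\delta).$$

For large $\nu$, the instance belongs to the class in the theorem.

*The gap.* If the formula is unsatisfiable, Proposition III.4, (10), and $k\delta\le1/N$ give

$$h_0(\mathbf x)\ge k\delta^2(1-o(\delta))\quad\text{for all }\mathbf x. \tag{11}$$

If it is satisfiable, let $\mathbf z$ be $\beta$ times the zero-one witness. Then $\mathbf z\in K$, exactly $k$ main residuals equal $\delta$, and the other main residuals vanish. Also $|t_*(\mathbf z)|\le\lambda\beta$. Thus $\mathbf z$ is admissible, and

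$$h_0(\mathbf z)=k\phi(\delta)+O(\beta^4)=k\delta^2(1-\kappa\delta+O(\delta^2)).$$

An algorithm with excess $\kappa-\gamma$ must then return a point with

$$h_0(\mathbf x)\le k\delta^2(1-\gamma\delta+o(\delta)). \tag{12}$$

Evaluating the returned cost to within $\gamma k\delta^3/8$ distinguishes (11) from (12). The total running time is $\exp(\nu^{1-\epsilon/2}\operatorname{polylog}\nu)=2^{o(\nu)}$, contradicting ETH. ∎

## IV. A Matching Algorithm

**Theorem IV.1.** *For TOA in arbitrary dimension and every fixed $\gamma>0$, there is a deterministic algorithm with excess $1+\gamma$ and running time polynomial in $B$.*

We prove excess $1+11\gamma$ for rational $\gamma\le1$, which suffices. Fix

$$\delta\le\gamma/1280,\qquad\tau_0=100/\gamma,\qquad\zeta=\gamma/(2\tau_0^4).$$

The idea is to round a relaxation almost symmetrically about its mean. To first order, this loses only the third central moment of each residual, which is at most $\delta$ times its second moment. We use reweighting of moment relaxations, as in [18], [19], and rounding by signs in an eigenbasis, as in [20].

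> **Algorithm 1: Trilateration With Near-Optimal Excess**
>
> 1. Let $H$ range over a geometric grid with ratio $1+\gamma\delta$, from $2^{-B-1}$ until it exceeds $\sum_j\omega_j$.
> 2. For each $H$, solve the relaxation in Section IV-A. If it is feasible, reweight its solution.
> 3. Round each reweighted solution to at most two positions, as in Section IV-B.
> 4. Return the position with the smallest $h_0$, or any position if none was found.

Fix an admissible $\mathbf z$, and let $H$ be the first grid value with $H\ge h(\mathbf z)$. Put $\mathbf f(\mathbf x)=\mathbf t(\mathbf x)/\delta$. For vectors indexed by the senders, products are entrywise, and we write

$$\langle\mathbf a\rangle=\frac{\delta^2}H\sum_j\omega_ja_j,\qquad\|\mathbf a\|_H^2=\langle\mathbf a^2\rangle.$$

Then $\|\mathbf f(\mathbf z)\|_H\le1$, and $T=\langle\mathbf f(\mathbf z)^3\rangle$ lies in $[-1,1]$. By (3),

$$h_0(\mathbf x)\le H\,G(\mathbf f(\mathbf x)),\qquad G(\mathbf f)=\langle\mathbf f^2-\delta\mathbf f^3+10\delta^2\mathbf f^4\rangle. \tag{13}$$

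### A. The Relaxation

Introduce a slack variable $x_0$. Consider linear functionals $\tilde{\mathbb E}$ on polynomials in $(\mathbf x,x_0)$ of degree at most $D=4\lceil3/(\gamma\zeta^2)\rceil+8$. Call $\tilde{\mathbb E}$ *feasible* if $\tilde{\mathbb E}1=1$ and

$$\tilde{\mathbb E}P^2\ge0,\qquad\tilde{\mathbb E}P^2(1-f_j^2)\ge0,\qquad\tilde{\mathbb E}P(1-\|\mathbf f\|_H^2-x_0^2)=0$$

for every $j$ and every polynomial $P$ that the degree bound allows. Maximizing $\tilde{\mathbb E}\langle\mathbf f^3\rangle$ is a semidefinite program of polynomial size. Evaluation at $\mathbf z$, with a suitable $x_0$, shows that its value is at least $T$.

The identity $2(1\pm f_j)=(1\pm f_j)^2+(1-f_j^2)$ gives

$$\tilde{\mathbb E}P^2(1\pm f_j)\ge0\quad\text{for }\deg P\le2, \tag{14}$$

whenever the degree is at least $8$. In particular, $|\tilde{\mathbb E}\langle\mathbf f^3\rangle|\le\tilde{\mathbb E}\|\mathbf f\|_H^2\le1$.

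**Proposition IV.2.** *From an optimal solution, one can compute a feasible functional of degree at least $8$ with $\tilde{\mathbb E}\langle\mathbf f^3\rangle\ge T-\gamma$, under which $\langle\mathbf v\mathbf f\rangle$ has variance at most $\zeta$ whenever $\|\mathbf v\|_H=1$.*

*Proof.* Suppose that $w=\langle\mathbf v\mathbf f\rangle$ has mean $\bar w$ and variance $\sigma^2>\zeta$. Such a $\mathbf v$ is found by an eigenvalue computation. Since $\tilde{\mathbb E}w^2\le1$, we have $1\pm\bar w\ge\zeta/2$. Define

$$\tilde{\mathbb E}_\pm P=\frac{\tilde{\mathbb E}[(1\pm w)P]}{1\pm\bar w}.$$

Modulo the equality constraint, $2(1\pm w)=\|\mathbf f\pm\mathbf v\|_H^2+x_0^2$. Both functionals are therefore feasible, with the degree reduced by four. Their mixture with weights $(1\pm\bar w)/2$ is $\tilde{\mathbb E}$, and $\tilde{\mathbb E}_\pm w-\bar w=\pm\sigma^2/(1\pm\bar w)$.

It follows that the weighted average of $\|\tilde{\mathbb E}_\pm\mathbf f\|_H^2$ exceeds $\|\tilde{\mathbb E}\mathbf f\|_H^2$ by at least $\sigma^4/(1-\bar w^2)>\zeta^2$. One of the two choices thus increases the potential

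$$\tilde{\mathbb E}\langle\mathbf f^3\rangle+\gamma\|\tilde{\mathbb E}\mathbf f\|_H^2\in[-1,2]$$

by more than $\gamma\zeta^2$. We make this choice and repeat. The process stops within $\lceil3/(\gamma\zeta^2)\rceil$ steps. The potential is always at least $T$, and its second term is at most $\gamma$. ∎

From now on, $\tilde{\mathbb E}$ is this functional. Let $\mathbf c=\tilde{\mathbb E}\mathbf f$ and $\mathbf m=\tilde{\mathbb E}\mathbf f^2$, so that $c_j^2\le m_j\le1$ and $\langle\mathbf m\rangle\le1$. Taking the minus sign and $P=f_j-3c_j/2$ in (14) gives

$$\tilde{\mathbb E}f_j^3-(3c_jm_j-2c_j^3)\le m_j-\tfrac14c_j^2(3+c_j)\le m_j.$$

This bound on the third central moment is the source of the constant $1$. Summing it yields

$$\langle3\mathbf c\mathbf m-2\mathbf c^3\rangle\ge T-1-\gamma. \tag{15}$$

### B. Recovering a Position

**Proposition IV.3.** *From $\tilde{\mathbb E}$, one can compute at most two positions, one of which satisfies $G(\mathbf f(\mathbf x))\le1+\delta(1-T)+9\gamma\delta$.*

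*Proof.* Let $\bar{\mathbf x}=\tilde{\mathbb E}\mathbf x$, $\mathbf y=\mathbf x-\bar{\mathbf x}$, $\alpha=\|\mathbf y\|^2$, and $\boldsymbol\Sigma=\tilde{\mathbb E}\mathbf y\mathbf y^T$. Then $\mathbf f=F(\mathbf y,\alpha)$ for an affine map $F$, and $\tilde{\mathbb E}\alpha=\operatorname{tr}\boldsymbol\Sigma$. Using a Schur complement, write the covariance of $(\mathbf y,\alpha)$ as

$$\begin{pmatrix}\mathbf g\\g_0\end{pmatrix}\begin{pmatrix}\mathbf g\\g_0\end{pmatrix}^T+\begin{pmatrix}\sum_i\mathbf v_i\mathbf v_i^T&\mathbf 0\\\mathbf 0^T&0\end{pmatrix},$$

where the $\mathbf v_i$ are orthogonal. For independent uniform signs $\varepsilon_i$, put $\mathbf y'=\sum_i\varepsilon_i\mathbf v_i$ and $\mathbf u=F(\mathbf y',\operatorname{tr}\boldsymbol\Sigma)$. Let $\mathbf b$ be the linear part of $F$ applied to $(\mathbf g,g_0)$.

*Choosing the signs.* The matrix $\mathbf b\mathbf b^T$ is dominated by the covariance of $\mathbf f$, so $|b_j|\le1$ and $\|\mathbf b\|_H^2\le\zeta$. Each $u_j$ is $c_j$ plus a signed sum of variance $m_j-c_j^2-b_j^2$. Hence

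$$\mathbb Eu_j^2=m_j-b_j^2,\qquad\mathbb Eu_j^3=3c_jm_j-2c_j^3-3c_jb_j^2,\qquad\mathbb Eu_j^4\le3(\mathbb Eu_j^2)^2\le3m_j.$$

Set $R=\|\mathbf u\|_H^2+\|\mathbf b\|_H^2$ and $J=R-\delta\langle\mathbf u^3\rangle+\gamma\delta\langle\mathbf u^4\rangle$. By (15), the bound

$$J\le1+\delta(1-T)+7\gamma\delta \tag{16}$$

holds in expectation. Since $J$ is quartic in the signs, conditional expectations find signs satisfying (16) in polynomial time. Fix them. The inequality $\gamma u^4-u^3\ge-u^2/(4\gamma)$ gives $J\ge(1-\delta/(4\gamma))R$, and so $R\le2$.

*The two candidates.* We have $\|\mathbf y'\|^2=\operatorname{tr}\boldsymbol\Sigma-\|\mathbf g\|^2$. Therefore $\mathbf x=\bar{\mathbf x}+\mathbf y'+\tau\mathbf g$ satisfies $\mathbf f(\mathbf x)=\mathbf u+\tau\mathbf b$ whenever

$$\|\mathbf g\|^2(\tau^2-1)+(2\mathbf g^T\mathbf y'-g_0)\tau=0. \tag{17}$$

Write $\mathbf e=\tau\mathbf b$ and

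$$\Delta(\tau)=\|\mathbf u+\mathbf e\|_H^2-R=2\tau\langle\mathbf u\mathbf b\rangle+(\tau^2-1)\|\mathbf b\|_H^2.$$

The inequalities $|(u+e)^3-u^3|\le5|e|(u^2+e^2)$ and $(u+e)^4\le8(u^4+e^4)$ give $G(\mathbf u+\mathbf e)\le J+\Delta(\tau)+\mathcal E(\tau)$, where

$$\mathcal E(\tau)=\big\langle5\delta|\mathbf e|(\mathbf u^2+\mathbf e^2)+80\delta^2\mathbf e^4-\tfrac12\gamma\delta\mathbf u^4\big\rangle.$$

If $|\tau|\le\tau_0$, we use $5|e|u^2-\gamma u^4/2\le13e^2/\gamma$ to obtain

$$\mathcal E(\tau)\le\delta\zeta(13\tau_0^2/\gamma+5\tau_0^3+\tau_0^4)\le\gamma\delta. \tag{18}$$

If $|\tau|>\tau_0$ and $\Delta(\tau)\le0$, then $\|\mathbf e\|_H^2\le4R\le8$ and $|e_j|\le|\tau|$. In this case,

$$\mathcal E(\tau)\le50\delta|\tau|+640\delta^2\tau^2\le\gamma\delta\tau^2. \tag{19}$$

*Choosing a root.* If $\mathbf g=\mathbf 0$, take $\tau=0$, for which $\Delta\le0$ and (18) applies. Otherwise, (17) has real roots $\tau$ and $-1/\tau$ with $|\tau|\ge1$, and

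$$\Delta(\tau)=-\tau^2\Delta(-1/\tau).$$

If $\Delta(-1/\tau)\le\gamma\delta$, the root $-1/\tau$ gives $G\le J+2\gamma\delta$ by (18). If not, then $\Delta(\tau)<-\gamma\delta\tau^2$, and the root $\tau$ gives $G\le J$ by (18) or (19). In every case, (16) proves the claim. ∎

*Proof of Theorem IV.1.* By (13) and Proposition IV.3, Algorithm 1 returns a position with

$$h_0(\mathbf x)\le H(1-\delta T+\delta+9\gamma\delta).$$

If $H$ is the smallest grid value, this is at most $2^{-B}$. Otherwise $h(\mathbf z)\ge(1-\gamma\delta)H$, and (3) gives $h_0(\mathbf z)\ge H(1-\delta T-\gamma\delta)\ge H(1-2\delta)$. Therefore

$$\frac{h_0(\mathbf x)}{h_0(\mathbf z)}\le1+\frac{(1+10\gamma)\delta}{1-2\delta}\le1+(1+10.5\gamma)\delta.$$

There are polynomially many grid values, so it remains to account for finite precision. Admissible points have norm at most $2^{\operatorname{poly}(B)}$, and we may impose a bound of this form on all moments. The ellipsoid method [21] then finds, in time $\operatorname{poly}(B,\log(1/\xi))$, a functional that satisfies the linear equations, has objective at least $T-\xi$, and has all constraint matrices $\succeq-\xi\mathbf I$.

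Section IV-A uses a bounded number of reweightings, whose denominators are of order at least $\zeta$. Its inequalities are combinations of the constraints with coefficients at most $2^{\operatorname{poly}(B)}$, so they hold up to $2^{\operatorname{poly}(B)}\xi$. Adding a multiple of the identity of this order makes the covariance in Section IV-B positive definite. It changes $\mathbf c$ and the covariance of $\mathbf f$ by amounts of the same form. With $\xi=2^{-\operatorname{poly}(B)}$ sufficiently small, and polynomially many bits for the eigenvectors and roots, these errors fit within the unused $\gamma\delta/2$. This proves (4) with $c=1+11\gamma$. ∎

## V. Conclusion

Under ETH, the infimum of the excess attainable in polynomial time for TOA trilateration in arbitrary dimension is exactly $1$. Of the two first-order terms in the guarantee for the eigenvalue method, the one due to its own residuals can be removed, though not by diagonal weights. The one due to the residuals at the true position cannot be reduced.

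These are worst-case statements about the ML cost, and they do not conflict with the good average position accuracy reported in [1]. The hard instances have growing dimension and inverse-polynomial noise, so Theorem III.1 does not apply to a fixed dimension. Algorithm 1 has a large polynomial running time and serves to locate the threshold.

For RSS, we have proved the lower bound $2$, and the eigenvalue method matches it when $\hat\delta=o(\delta)$. Whether every excess above $2$ is attainable without that condition remains open, since the logarithmic loss has no global polynomial upper bound like (3).
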